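\documentclass[review]{elsarticle}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\R}{\mathbb R}

\begin{document}

\begin{frontmatter}

\title{Monomials Suffice: A Short Proof of Universal Approximation for the Orthogonal Polynomial Neural Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The orthogonal polynomial neural operator (OPNO) satisfies Dirichlet, Neumann or Robin boundary conditions exactly. Its universal approximation theorem covers all continuous operators from $H^s$ to $L^2$, $s\ge0$, on compact sets of inputs. We give a one-page proof of this theorem. A spectral kernel returns each coefficient of the input multiplied by a basis polynomial, and earlier constructions use extra layers to obtain the coefficient without this factor. We leave the factor in place: in any monomial it splits off as a fixed nonzero polynomial, whose polynomial multiples are dense in $L^2$. The Stone--Weierstrass theorem and one finite-dimensional network then finish the proof. The resulting OPNO has a single hidden layer of bandwidth three, and includes the skip connection and the final projection onto the boundary conditions.
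\end{abstract}

\begin{keyword}
neural operator \sep universal approximation \sep Chebyshev polynomials \sep boundary conditions
\MSC 41A65 \sep 65D15 \sep 68T07
\end{keyword}

\end{frontmatter}

\section{Introduction}

Neural operators are widely used as surrogates for the solution maps of partial differential equations. Borrowing the structure of a spectral method makes them sparse and lets them satisfy boundary conditions (BCs) exactly, but it also restricts what a layer can compute. Ziyuan Liu, Haifeng Wang, et al.\ introduced such a model, the orthogonal polynomial neural operator (OPNO), together with a universal approximation theorem \cite[Theorem 3.2]{opno}. This note addresses the following question: how little is needed to prove that theorem?

Universality results for operators go back to Tianping Chen and Hong Chen \cite{chen}, and the proofs relevant here fall roughly into two families. The first emulates an encoder, a finite-dimensional map and a decoder by networks, and then controls the error of their composition. Nikola Kovachki, Samuel Lanthaler and Siddhartha Mishra treated the Fourier neural operator in this way \cite{klm}, and \cite[Appendix C]{opno} follows them. Samuel Lanthaler, Zongyi Li and Andrew Stuart reduced the nonlocal part of the encoder to a spatial average \cite{lls}; their Sobolev theorem assumes an integer $s$ and uniformly bounded inputs. See \cite{amor} for a recent extension to other bases containing the constant mode. The second family applies the Stone--Weierstrass theorem directly on the compact set of inputs, as in \cite{stinchcombe}. The closest argument to ours belongs to it: the proof by Nikola Kovachki, Samuel Lanthaler and Andrew Stuart \cite[Theorem B.1]{kls}, for continuous inputs and an operator made of two networks with an average between them. Besides, Juncai He, Xinliang Liu and Jinchao Xu showed that one hidden layer suffices if arbitrary bounded linear operators may be placed before and after the activation \cite{mgno}.

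The shorter arguments \cite{lls,kls,mgno} do not apply to the OPNO as they stand. They use a layer that can output a measurement $\ell(a)$ of the input as a \emph{constant function}. An OPNO kernel only outputs sums of terms $\ell(a)\varphi(x)$ with $\varphi$ a polynomial satisfying the BCs, and nonzero constants satisfy them only in the Neumann case. Our observation is that constants are not needed. For any multi-index $\alpha$ and any polynomial $p$,
\begin{equation}\label{eq:key}
p(x)\prod_{j=1}^n\big(\ell_j(a)\varphi_j(x)\big)^{\alpha_j}
=\ell(a)^\alpha\cdot\varphi(x)^\alpha p(x),
\end{equation}
and as $p$ varies, $\varphi^\alpha p$ runs through a dense subspace of $L^2$.

Section \ref{sec:opno} defines the OPNO and states the theorem. \ref{app:poly} contains two elementary lemmas and \ref{app:proof} the proof. \ref{app:variants}, which the proof does not use, covers other conventions for the architecture. The proof has the following features.

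\textbf{One network}. The finite-dimensional approximation theorem is used once, for a polynomial. No transform, average or product is emulated by a separate network, so no error has to be propagated from one network through another.

\textbf{No spectral truncation}. The argument in \cite{opno} starts from the convergence of truncated Chebyshev series in unweighted norms. This step is problematic, since the Chebyshev coefficients of an $L^2$ function need not exist. We only need measurements that separate points.

\textbf{The full architecture}. The band structure, the skip connection and the final projection are all respected, for every $s\ge0$, in every dimension, and for all three types of BCs.

\section{The OPNO and its universal approximation theorem}\label{sec:opno}

Let $I=[-1,1]$ and $D=I^d$, let $\mathbb P$ be the space of real polynomials on $D$, and put
\[
\rho(x)=\prod_{i=1}^d(1-x_i^2),\qquad \omega=\rho^{-1/2}.
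\]
All Lebesgue and Sobolev spaces are unweighted, $\|\cdot\|$ is the $L^2$ norm, and all transforms act componentwise.

\subsection{Chebyshev transform $\mathcal C_h$}

Let $T_k(\cos\theta)=\cos k\theta$, and write $T_k(x)=\prod_iT_{k_i}(x_i)$ for $k\in\mathbb N_0^d$. Since inputs need not have point values, $\mathcal C_h$ is taken in integral form, as in \cite[Appendices A and C]{opno}. It maps $v$ to its coefficients
\[
\hat v_k=\gamma_k\int_D vT_k\,\omega\,dx,\qquad \gamma_k^{-1}=\int_DT_k^2\,\omega\,dx .
\]

\subsection{Compacting transform $\mathcal C_p$}

In each coordinate, fix BCs $\kappa_\pm u(\pm1)+\nu_\pm u'(\pm1)=0$. As in \cite{opno,stw}, they are assumed to determine, for every $k\ge0$, a unique polynomial of the form
\[
\phi_k=T_k+\xi_kT_{k+1}+\eta_kT_{k+2}
\]
that satisfies them. For $k\in\mathbb N_0^d$, $\phi_k$ denotes the tensor product. The transform $\mathcal C_p$ converts Chebyshev coefficients to coefficients in this basis by the recursion $\beta_k=\hat v_k-\xi_{k-1}\beta_{k-1}-\eta_{k-2}\beta_{k-2}$ in each coordinate, terms with negative index being zero. Put $\mathcal S=\mathcal C_p\circ\mathcal C_h$ and $\mathcal S^{-1}\beta=\sum_k\beta_k\phi_k$. The BCs are imposed by
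\[
P_N=\mathcal S^{-1}\mathbf 1_{k\le N}\,\mathcal S,
\]
where $k\le N$ means $\max_ik_i\le N$. We use only two immediate properties. First, $P_N\phi_k=\phi_k$ for $k\le N$. Second, $P_N$ is a bounded linear map from $C(D)$ to $L^2(D)$, because it involves only finitely many $\hat v_k$.

\subsection{Structure of the OPNO}

Let $\sigma:\R\to\R$ be continuous and not a polynomial. An OPNO is the composition of a lifting $\mathcal P$, finitely many layers
\begin{equation}\label{eq:layer}
v\mapsto v+\sigma\big(Wv+b(x)+\mathcal S^{-1}(A\cdot\mathcal C_hv)\big),
\end{equation}
and a projection $v\mapsto P_NQ(v)$. Here $\mathcal P$ and $Q$ are pointwise linear maps or shallow networks, $W$ is a matrix, and the bias $b$ may be a polynomial in $x$, as it is in \cite[Appendix C]{opno}. The array $A$ consists of finitely many nonzero matrices $A_{kj}$ acting on the channels. It has \emph{bandwidth three} if $A_{kj}=0$ whenever $\max_i|k_i-j_i|>1$. The kernel term is
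\begin{equation}\label{eq:kernel}
\mathcal S^{-1}(A\cdot\mathcal C_hv)=\sum_k\phi_k\int_D\Big(\sum_j\gamma_jT_j(y)A_{kj}\Big)v(y)\,\omega(y)\,dy .
\end{equation}
This equals $\sum_{k,j}\phi_kA_{kj}\hat v_j$ whenever $v\omega$ is integrable, which holds on $H^s$ for $s>0$ by the Sobolev embedding and H\"older's inequality. For $s=0$ a single coefficient $\hat v_j$ may diverge, since $\omega\notin L^2$, but for the arrays $A$ used below the integrals in Eq.~\eqref{eq:kernel} are bounded functionals on $L^2$. A version in which every single coefficient converges is given in \ref{app:variants}.

The following theorem is proved in \ref{app:proof}. Its first assertion is \cite[Theorem 3.2]{opno}.

\begin{thm}[Universal Approximation Theorem]\label{thm:uat}
Suppose that $s\ge0$, that $\mathcal G:H^s(D;\R^{d_a})\to L^2(D;\R^{d_u})$ is continuous, and that $K\subset H^s(D;\R^{d_a})$ is compact. For every $\epsilon>0$ there is an OPNO $\mathcal L$ with
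\[
\|\mathcal L(a)-\mathcal G(a)\|<\epsilon\qquad\text{for all }a\in K.
\]
Moreover, $\mathcal L$ can be chosen continuous on all of $L^2(D;\R^{d_a})$, with linear $\mathcal P$ and $Q$, and with a single layer \eqref{eq:layer} in which $W=0$, $b$ is affine and $A$ has bandwidth three.
\end{thm}

\section{Conclusion}

The universality of the OPNO follows from Eq.~\eqref{eq:key}: polynomials in the position and in the outputs of one banded kernel are already dense among continuous operators, and one hidden layer approximates such polynomials. Neither a constant mode nor the convergence of a spectral expansion is required. The bandwidth three found adequate in the experiments of \cite{opno} is therefore sufficient in theory as well. Like the original theorem, the result is qualitative and gives no bound on the number of channels or modes.

\appendix

\section{Two properties of polynomials}\label{app:poly}

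Both facts are standard, and we include their proofs.

\begin{lemma}\label{lem:dense}
If $h\in C(D)$ is nonzero almost everywhere, then $h\mathbb P$ is dense in $L^2(D)$.
\end{lemma}

\begin{proof}
If $f\perp h\mathbb P$, then $fh\in L^2$ is orthogonal to all polynomials. Hence $fh=0$, and so $f=0$.
\end{proof}

\begin{lemma}\label{lem:bc}
Every element of $\rho^2\mathbb P$ is a finite linear combination of the $\phi_k$, and is therefore fixed by $P_N$ for all large $N$.
\end{lemma}

\begin{proof}
By taking tensor products we may assume $d=1$. Let $u\in\rho^2\mathbb P$ have degree $n$. It satisfies the BCs, since $u(\pm1)=u'(\pm1)=0$. Subtract multiples of $\phi_0,\dots,\phi_n$ in turn to cancel its coefficients of $T_0,\dots,T_n$. The remainder $r$ lies in the span of $T_{n+1},T_{n+2}$ and satisfies the BCs. The uniqueness of $\phi_n$ gives $\phi_n+r=\phi_n$, so $r=0$.
\end{proof}

\section{Proof of the Universal Approximation Theorem \ref{thm:uat}}\label{app:proof}

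Approximation by polynomial operators is a classical idea \cite{prenter}, and so is the enforcement of BCs by a factor vanishing on the boundary; see \cite{lagaris} for its use with networks. The only result on networks that we need is the following finite-dimensional theorem of Moshe Leshno, Vladimir Lin, Allan Pinkus and Shimon Schocken.

\begin{lemma}[{\cite{llps}; \cite[Theorem 3.1]{pinkus}}]\label{lem:nn}
If $\sigma$ is continuous and not a polynomial, and $Y\subset\R^q$ is compact, then the functions $y\mapsto\sigma(w\cdot y+t)$, with $w\in\R^q$ and $t\in\R$, span a dense subspace of $C(Y)$.
\end{lemma}

\subsection{Separation of the inputs}\label{app:sep}

For $k\in\mathbb N_0^d$ and each component $a_c$ of the input, let
\[
\psi_k(x)=\prod_{i=1}^d(T_{k_i}-T_{k_i+2})(x_i),\qquad
\ell_{k,c}(a)=\int_Da_c\,\psi_k\,\omega\,dx .
\]
In one variable, $T_k-T_{k+2}$ vanishes at $\pm1$, so it is $1-x^2$ times a polynomial of exact degree $k$. Hence the functions $\psi_k\omega$ span $\rho^{1/2}\mathbb P$. They are bounded, and their span is dense by Lemma \ref{lem:dense}. Thus \emph{the $\ell_{k,c}$ are continuous on $L^2(D;\R^{d_a})$ and separate its points}. The same then holds on $K$.

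With $\mathbf e=(1,\dots,1)$, the map $a\mapsto\ell_{k,c}(a)\phi_{k+\mathbf e}$ is a kernel term \eqref{eq:kernel} of bandwidth three: it uses only the row $k+\mathbf e$ and the columns $k+\{0,2\}^d$. Enumerate these maps as
\[
z_j(a)=\ell_j(a)\,\varphi_j,\qquad j=1,2,\dots,
\]
and note that each $\varphi_j$ is a nonzero polynomial.

\subsection{Approximation of $\mathcal G$ by a polynomial operator}\label{app:G}

Consider the linear space of operators
\begin{equation}\label{eq:F}
\mathcal F(a)(x)=\rho(x)^2F\big(x,z_1(a)(x),\dots,z_n(a)(x)\big),
\end{equation}
where $n\ge1$ and $F:\R^{d+n}\to\R^{d_u}$ is a polynomial. Let $\mathcal M$ be its closure in $C(K;L^2(D;\R^{d_u}))$ under the supremum norm. We claim that $\mathcal G\in\mathcal M$.

The choice $F(x,z)=p(x)z^\alpha$, with $p\in\mathbb P^{d_u}$ and $\alpha\in\mathbb N_0^n$, gives
\[
\mathcal F(a)=\ell(a)^\alpha\cdot\rho^2\varphi^\alpha p,\qquad\text{where }
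\ell^\alpha=\prod_j\ell_j^{\alpha_j},\quad \varphi^\alpha=\prod_j\varphi_j^{\alpha_j}.
\]
The function $\ell^\alpha$ is bounded on $K$, and the nonzero polynomial $\rho^2\varphi^\alpha$ vanishes only on a null set. By Lemma \ref{lem:dense}, $\mathcal M$ contains $a\mapsto\ell(a)^\alpha g$ for every $g\in L^2(D;\R^{d_u})$.

The monomials $\ell^\alpha$ span a subalgebra of $C(K)$ that contains the constants and separates points. By the Stone--Weierstrass theorem, $\mathcal M$ contains $a\mapsto f(a)g$ for every $f\in C(K)$.

In particular, for an orthonormal basis $(g_j)$ of $L^2(D;\R^{d_u})$, the space $\mathcal M$ contains the operators $\mathcal G_J(a)=\sum_{j\le J}\langle\mathcal G(a),g_j\rangle g_j$. The continuous functions $\|\mathcal G(a)-\mathcal G_J(a)\|$ decrease to zero, uniformly on $K$ by Dini's theorem. This proves the claim, and we fix an operator \eqref{eq:F} with
\begin{equation}\label{eq:half}
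\sup_{a\in K}\|\mathcal F(a)-\mathcal G(a)\|<\epsilon/2 .
\end{equation}

\subsection{Approximation of $\mathcal F$ by an OPNO}\label{app:F}

The components of $\mathcal F(a)$ lie in $\rho^2\mathbb P$ and have degree bounded independently of $a$. By Lemma \ref{lem:bc} there is a single $N$ such that $P_N\mathcal F(a)=\mathcal F(a)$ for all $a$. Choose $\delta>0$ with $\|P_N\|_{C\to L^2}\,\delta<\epsilon/2$.

Write $z=(z_1,\dots,z_n)$. The set $Y=\{(x,z(a)(x)):x\in D,\ a\in K\}$ is a continuous image of $D\times K$, hence compact. Lemma \ref{lem:nn}, applied on $Y$ to each component of $\rho^2F$, gives $q_r\in\R^{d_u}$, $\mu_r\in\R^d$, $\lambda_r\in\R^n$ and $t_r\in\R$ such that
\[
\mathcal N(a)(x)=\sum_{r=1}^mq_r\,\sigma\big(\mu_r\cdot x+t_r+\lambda_r\cdot z(a)(x)\big)
\]
satisfies $|\mathcal N(a)(x)-\mathcal F(a)(x)|\le\delta$ for all $a\in K$ and $x\in D$.

The operator $\mathcal L=P_N\mathcal N$ is an OPNO. Indeed, lift $a$ to $\mathcal P(a)=(a,0)$ by appending $m$ zero channels, and apply one layer \eqref{eq:layer} with $W=0$. Give the $r$-th new channel the bias $\mu_r\cdot x+t_r$ and the kernel term $\lambda_r\cdot z(a)$, which has bandwidth three, and set all other parameters to zero. The skip connection adds zero to the new channels, so $Q(v)=\sum_rq_rv_{d_a+r}$ returns exactly $\mathcal N(a)$.

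Each $z_j$ is continuous from $L^2$ to $C(D)$, and $\sigma$ is uniformly continuous on bounded sets. Hence $\mathcal L$ is defined and continuous on all of $L^2(D;\R^{d_a})$. Finally, for $a\in K$,
\[
\|\mathcal L(a)-\mathcal G(a)\|\le\big\|P_N\big(\mathcal N(a)-\mathcal F(a)\big)\big\|+\|\mathcal F(a)-\mathcal G(a)\|<\epsilon ,
\]
and Theorem \ref{thm:uat} is proved. \qed

\section{Variants of the architecture}\label{app:variants}

The approximation property does not depend on the conventions chosen in Section \ref{sec:opno}.

\textbf{Other pointwise maps}. If $Q$ must have a hidden layer, use Lemma \ref{lem:nn} to approximate our linear $Q$ on the compact set of values taken by the $m$ new channels for $(x,a)\in D\times K$. Since $P_N$ is bounded, the extra error is as small as we wish. If the lifting appends the coordinate $x$, the terms $\mu_r\cdot x$ can be moved into $W$, and the bias becomes constant.

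\textbf{Diagonal kernels with convergent coefficients}. Suppose that $\sigma$ is Lipschitz, as in \cite[Appendix C]{opno}, and let $\mathcal P$ be a shallow network. Then, for every $s\ge0$, we can make $A$ diagonal and apply $\mathcal C_h$ to bounded functions only. Since $\sigma$ is continuous and not affine, some difference $\tau=\sigma(\cdot+t_0)-\sigma$ is nonconstant, and it is bounded. Take as the $\ell_j$ the Chebyshev coefficients of the functions $\tau(\lambda a_c+t)$ with $\lambda,t\in\mathbb Q$, and pair the $k$-th coefficient with $\varphi_j=\phi_k$.

These functionals are continuous on $L^2$ by dominated convergence. If they all agree at $a$ and $a'$, then outside one null set $\tau(\lambda a_c(x)+t)=\tau(\lambda a'_c(x)+t)$ for all rational, and hence all real, $\lambda,t$. An affine map can send two distinct numbers to any prescribed pair, so $a=a'$. Now \ref{app:G} and \ref{app:F} apply as before, because they do not use the linearity of the $\ell_j$. The only change is that $\mathcal P$ outputs, in place of $a$, the finitely many functions $\tau(\lambda a_c+t)$ that occur.

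\textbf{Discrete transforms}. If $s>d/2$, then $K$ is compact in $C(D;\R^{d_a})$, and $\mathcal C_h$ may be computed by Chebyshev--Gauss--Lobatto quadrature. These rules have positive weights of fixed total mass and are eventually exact on every polynomial. So the discrete versions of the functionals $\ell_1,\dots,\ell_n$ of \ref{app:sep} converge to them uniformly on $K$. On a sufficiently fine grid, Eq.~\eqref{eq:half} survives this replacement, and the discrete $P_N$ still fixes the values of $\mathcal F$. The construction in \ref{app:F} then gives a discrete OPNO with the same error bound.

\end{document}
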